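# Synchronization of the weakly coupled pacemaker model with a short delay: a corrected theorem and a simple proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhmet's synchronization theorem for integrate-and-fire oscillators with delayed pulses is false as printed. For weak coupling, with delay and heterogeneity small relative to the coupling, we derive a corrected version from one scalar estimate. Examples show that the delay condition and both time bounds need correction. Under hypotheses of the same kind, almost every initial state synchronizes.

## 1. Introduction

Peskin [9] described the cardiac pacemaker as a population of pulse-coupled leaky oscillators, and conjectured that it synchronizes even if the oscillators differ slightly. Mirollo and Strogatz [8] treated identical oscillators and almost all initial states. Non-identical oscillators were studied by Bottani [3] and, without leakage, by Senn and Urbanczik [10]. With delayed excitation, oscillators may lock without firing together [4, 5].

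Akhmet [1], extending [2], considered a model in which oscillators near the threshold respond at once and all others respond after a delay. His main result, Theorem 3.1 of [1], attaches an integer $m$ to the state at a firing moment $t_0$. For small parameters it asserts synchronization within

$$\left[t_0+\tfrac{m-1}{2}\tilde T,\ t_0+(m+1)T\right],\tag{1}$$

where $T$ is the free period and $\tilde T$ is about $T/2$. The proof compares each pair of oscillators with the iterates of a two-oscillator map. However, the error of one comparison is of the order of the pulse, and so is the interval which the iterates must hit.

**The printed statement is false, so we prove a corrected one.** Section 5 shows that it admits delays which prevent synchronization, and that either end of (1) can fail for three identical oscillators.

Our Theorem 3.1 assumes weak coupling, small perturbations and a shorter delay, with an asymptotically sharp bound on the delay. It recovers (1) for two oscillators and for $m=0$, and gives a corrected interval otherwise. As in the argument of [1], the required smallness depends on $m$. This dependence is unavoidable, and it confines the theorem to nearly synchronous states. We therefore add Theorem 4.1, which covers almost all states with uniform smallness but gives no time bound.

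The proof of Theorem 3.1 follows one number, the spread of the whole population, from cycle to cycle. It needs no reduction to pairs and no comparison of orbits. Following gaps from cycle to cycle is an idea found in [3], as is the observation that leakage shrinks a gap of one pulse. Section 4 uses the absorption scheme of [8] and a variant of the contraction property found by Mauroy and Sepulchre for identical oscillators [6, 7]. No result of these papers is assumed.

## 2. Two identical oscillators and the rate intervals

Between events, each oscillator obeys $x_i'=S-\gamma x_i$, where $\kappa=S/\gamma>1$. We choose the unit of time so that $\gamma=1$.

A *firing moment* is a time $t$ at which some oscillator reaches the threshold $1$. All oscillators with $x_i(t)\ge1-\epsilon$ then *fire*, that is, $x_i(t+)=0$. Each of the others receives one pulse of size $\epsilon$ at $t+\tau$, however many have fired.

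An oscillator lifted to or beyond the threshold by a pulse fires at once; this case is left implicit in [1]. The value $x_i(t)$ includes a pulse arriving at $t$. Motions start at a firing moment $t_0$ with no earlier pulse in transit, and $x_i(t_0+)=0$ means that $x_i$ has fired at $t_0$.

The conditions on the delay in [1] are

$$(\kappa-1)(e^\tau-1)<\epsilon,\qquad \hat\epsilon:=\epsilon e^\tau<1.\tag{2}$$

In particular $\tau=O(\epsilon)$. Put

$$T=\ln\frac{\kappa}{\kappa-1},\qquad \lambda=e^{-T}=\frac{\kappa-1}{\kappa},\qquad u=\frac\epsilon\kappa .$$

Thus $\lambda\epsilon=\epsilon-u$: a gap of one pulse loses $u$ in one period.

The two-oscillator map of [1] is $L(v)=\kappa(1-v-\hat\epsilon)/(\kappa-v-\hat\epsilon)$. We need it only to define $m$ and $\tilde T$. Let $a_0=0$ and $L(a_{k+1})=a_k$, that is,

$$(\kappa-a_k)(\kappa-\hat\epsilon-a_{k+1})=\kappa(\kappa-1).\tag{3}$$

The *rate intervals* are $S_0=[a_1,1]$, $S_1=[a_0,a_2]$, $S_k=[a_{k+1},a_{k-1})$ for even $k\ge2$, and $S_k=(a_{k-1},a_{k+1}]$ for odd $k\ge3$. Induction in (3) gives, for fixed $r$,

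$$\lambda a_{2r}=ru+O(\epsilon^2),\qquad a_{2r+1}=1-\epsilon-ru+O(\epsilon^2).\tag{4}$$

The fixed point of $L$ in $(0,1)$ is $v^*=\kappa(1-\sqrt\lambda)+O(\epsilon)$. The time of free passage from $v^*$ to $1$ is therefore $\tilde T=T/2+O(\epsilon)$.

## 3. Non-identical oscillators: the time of synchronization

Consider $n\ge2$ oscillators

$$x_i'=(S+\mu_i)-(1+\zeta_i)x_i=:\gamma_i(\kappa_i-x_i).$$

The threshold of $x_i$ is $h_i=1+\xi_i$, and the pulses it receives have size $\epsilon+\epsilon_i$. The other rules are unchanged. Fix $\theta\in(0,1)$ and assume

$$0<\epsilon\le\eta,\qquad |\mu_i|,|\zeta_i|,|\xi_i|,|\epsilon_i|\le\eta\epsilon,\qquad 0<(\kappa-1)\tau\le\theta u.\tag{H}$$

We write $A\approx B$ for $A=B+O(\eta\epsilon)$, and $A\lesssim B$ for $A\le B+O(\eta\epsilon)$. In this section the constants depend only on $n,\kappa,\theta$ and the integer $m$ of the theorem. For small $\eta$, these errors are less than any fixed fraction of $u$.

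After a firing moment all values are below $1-\epsilon$, and they stay $\lesssim1-\epsilon+\theta u$ until the pulse arrives. Hence firing moments are at least $\tau$ apart.

Suppose that at a firing moment $s_1$ every oscillator is either *high*, $x_i(s_1)=1+O(\epsilon)$, or *low*, $x_i(s_1)=O(\epsilon)$. The speed is $\kappa-1+O(\epsilon)$ near $1$ and $\kappa+O(\epsilon)$ near $0$. So the high oscillators fire once each, at moments $s_1<\dots<s_q$ with $q\le n$ and $g:=s_q-s_1=O(\epsilon)$. Call this a *volley*.

At $s_q+\tau$ all values are $O(\epsilon)$. A pause follows, during which their differences are multiplied by $\lambda$, up to $O(\eta\epsilon)$. The next volley opens at $s'=s_1+T+O(\epsilon)$, with all oscillators high and the largest value $\approx1$.

Define the *excess* of the volley by

$$z=1-\epsilon-\min_{\text{high}}x_i(s_1).$$

Then $q=1$ exactly when $z\le0$. Let $z'$ be the excess of the next volley. Put $w=\lambda\big(\epsilon+\max_{\text{low}}x_i(s_1)\big)$, or $w=0$ if no oscillator is low. Finally, let

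$$d=1\ \text{ if } n=2,\qquad d=\kappa+n-2\ \text{ if } n\ge3.$$

**Lemma 3.1.** *Assume (H) with $\eta$ small, and put $R=(\kappa-1)g+(q-1)\epsilon$. Then*

$$z'-w\ \approx\ R-\epsilon-(q-1)u\ \lesssim\ \max\{z,\theta u\}-u.\tag{5}$$

*If $q\ge2$, then also $z'-w\gtrsim z-du$. Unless all oscillators fire at $s_1$, we have $s'<s_1+T$.*

**Proof.** At time $s_q+\tau$, an oscillator which fired at $s_l$ has the value

$$\approx\kappa(s_q+\tau-s_l)+(q-l)\epsilon,$$

and a low one has the value $\approx x_i(s_1)+\kappa(g+\tau)+q\epsilon$. After the pause, the difference between the largest and smallest values is therefore

$$z'+\epsilon\approx\lambda\big(\kappa g+(q-1)\epsilon\big)+w=R-(q-1)u+w.$$

This is the first relation in (5). If $q=1$, the second holds because $-\epsilon<-u$.

Let $q\ge2$. An oscillator which reaches its threshold at $s_q$ starts from at least $1-\epsilon-z$ and rises by $\approx R$. There are three cases.

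* If $s_q>s_{q-1}+\tau$, it ends exactly at its threshold, so $R\lesssim z+\epsilon$.
* If $s_q=s_{q-1}+\tau$ and $q\ge3$, it was below $1-\epsilon$ at $s_{q-1}$ and ends at a value $\lesssim1+\theta u$. So $R\lesssim z+\epsilon+\theta u$, while $(q-1)u\ge2u$.
* If $s_q=s_{q-1}+\tau$ and $q=2$, then $g=\tau$, so $R\le\theta u+\epsilon$.

Each case gives (5).

The lowest high oscillator must rise by $z$ before it fires, so $R\gtrsim z$. For $q\le n-1$ this gives $z'-w\gtrsim z-(\kappa+n-2)u$. For $q=n$ it fires alone and must reach its threshold. Then $R\gtrsim z+\epsilon$ and $z'-w\gtrsim z-(n-1)u$. This proves the lower estimate.

Finally, suppose that not all oscillators fire at $s_1$. Then some value at $s_q+\tau$ is $\gtrsim\kappa(g+\tau)+\epsilon$, which is one pulse above the free solution starting from $0$ at $s_1$. Without a further firing, this value would be $\gtrsim1+\lambda\epsilon$ at $s_1+T$. Hence $s'<s_1+T$. ∎

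**Theorem 3.1.** *Given $n\ge2$, $\kappa>1$, $\theta\in(0,1)$ and an integer $m\ge0$, there is $\eta>0$ such that the following holds under (H). Suppose that $x_j$ fires at $t_0$, that $x_i(t_0+)\in S_{k_i}$ for $i\ne j$, and that $\max_{i\ne j}k_i=m$. Then the first common firing of all oscillators occurs within*

$$\left[t_0+\frac{m-1}{2d}\tilde T,\ \ t_0+\big(m+\lfloor\kappa+\theta\rfloor\big)T\right],$$

*and they fire in unison from then on. If all $k_i$ have the same parity, the right end can be replaced by $t_0+(m+1)T$.*

**Proof.** At a common firing $q=1$ and $w=0$, so $z'\approx-\epsilon<0$. The next firing is thus common too, and the motion repeats itself. If the firing at $t_0$ is already common, then $m=1$ and we are done.

Otherwise, by (4), $t_0$ opens a volley, which we number $0$. An oscillator which does not fire at $t_0$ is high if $k_i$ is even, and low if $k_i$ is odd. Later volleys have no low oscillators. Let $z_N$ be the excess of volley $N$. Synchronization occurs at the opening of the first volley $N\ge1$ with $z_N\le0$. By the lemma, this moment is $t_0+NT+O(\epsilon)$ and precedes $t_0+NT$.

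*Upper bound.* For volley $0$, (4) gives $z_0\lesssim\lfloor m/2\rfloor u$ and $w\lesssim(\kappa-1+\lceil m/2\rceil)u$. By (5), up to synchronization,

$$z_1\lesssim(m+\kappa+\theta-2)u,\qquad z_N\lesssim\max\{z_1-(N-1)u,\ (\theta-1)u\}.$$

For $N=m+\lfloor\kappa+\theta\rfloor$ the resulting bound is a fixed negative multiple of $u$, as required. If all $k_i$ are even, then $w=0$. If all are odd, then $q=1$ and $z_1\approx w-\epsilon$. In both cases $z_1\lesssim(m+\theta-1)u$, so $N=m+1$ suffices.

*Lower bound.* We may assume $m\ge2$. For odd $m$, (4) and (5) give $z_1\gtrsim w-\epsilon\gtrsim(m-3)u/2$. For even $m$, we have $q\ge2$ and $z_0\gtrsim(m/2-1)u$. In both cases the lemma yields

$$z_N\gtrsim(m/2-1-Nd)u .$$

At the synchronizing volley, therefore, $m-1\le2Nd+1+O(\eta)\le3Nd+O(\eta)$. Hence $\frac{m-1}{2d}\tilde T\le\frac34NT+O(\eta)$, which is less than the elapsed time $NT+O(\epsilon)$.

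The number of volleys used is bounded in terms of $m$ and $\kappa$, so one choice of $\eta$ serves throughout. ∎

**Remark 3.1.** For $n=2$ we obtain exactly (1). For $m=0$ we obtain $[t_0,t_0+T]$, the first assertion of the theorem in [1]. The right end of (1) holds for every $n$ if $\kappa+\theta<2$. For comparison, the simulation in [1] has $\kappa$ near $1.28$ and a delay corresponding to $\theta$ near $0.04$.

## 4. Non-identical oscillators: almost all initial states

This section is not needed for Theorem 3.1. We assume (H) with $\eta$ small and allow any initial state. Constants now depend only on $n,\kappa,\theta$, unless indicated.

Common pulses cancel in differences, up to $O(\eta\epsilon)$ each. Thus, if $x_b$ fires at $s$ and $x_a$ does not, then

$$x_a(t)-x_b(t)\approx(x_a(s)+\epsilon)e^{-(t-s)}\tag{6}$$

from $s+\tau$ up to the next firing of either. If both fire at $s$, then $x_a\approx x_b$ instead.

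These errors are uniform as long as at most $n$ pulses have arrived, and this holds by induction on firing moments. Indeed, (6) gives $x_a>x_b$, so no oscillator fires twice while $x_a$ waits, and $x_a$ receives at most $n-1$ pulses between firings. In particular, its consecutive firings are $T+O(\epsilon)$ apart.

Let $t_0<t_1<\cdots$ be the firing moments. Give each oscillator which does not fire at $t_0$ a fictitious last firing $r_i<t_0$, which emitted no pulse, by

$$x_i(t_0+)=\kappa_i\big(1-e^{-\gamma_i(t_0-r_i)}\big).$$

Discarding a null set, we assume that the $n$ last firing times just after $t_0$ are distinct. A *group* consists of the oscillators with the same last firing time. Let $W_k$ be the vector of these times just after $t_k$, with one entry for each group.

At $t_{k+1}$ some $x_i$ reaches its threshold, and its whole group fires. The entry $r$ of this group is replaced by $t_{k+1}$, and other entries may disappear. Call such a disappearance a *merger*; there are at most $n-1$ of them. A part of another group may also fire, which removes no entry.

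Either the firing is *forced*, $t_{k+1}=t_k+\tau$, or it is *free* and $x_i(t_{k+1})=h_i$. The latter equation reads

$$\kappa_ie^{\gamma_ir}=(\kappa_i-h_i)e^{\gamma_it_{k+1}}+(\epsilon+\epsilon_i)\sum_{r<t_l\le t_k}e^{\gamma_i(t_l+\tau)}.\tag{7}$$

All the $t_l$ in (7) are entries of $W_k$, since no oscillator fires twice while $x_i$ waits.

**Lemma 4.1.** *For every $K$ there is $M$ such that, for sufficiently small $\eta$, a gap $t_{k+1}-t_k\le K\epsilon$ forces a merger at one of $t_{k+1},\dots,t_{k+M}$.*

**Proof.** Constants here may depend on $K$. Suppose that the number $p$ of groups stays constant. Since the gap $g=t_{k+1}-t_k$ is short, $p\ge2$. The entries $t_k$ and $t_{k+1}$ are replaced at $t_{k+p}$ and $t_{k+p+1}$, when oscillators $x_a$ and $x_b$, say, reach their thresholds.

We have $x_a(t_{k+1})\approx\kappa g$, and $x_b$ does not fire at $t_{k+p}$. By (6),

$$0<1-\epsilon-x_b(t_{k+p})\lesssim(\kappa-1)g-u.\tag{8}$$

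The new gap $g'=t_{k+p+1}-t_{k+p}$ therefore satisfies

$$(\kappa-1)g'\lesssim\max\{\theta u,\ (\kappa-1)g-u\}.$$

After $\lceil K\kappa(\kappa-1)\rceil$ rounds we have $(\kappa-1)g\lesssim\theta u$, and one more round contradicts (8). ∎

Along a given motion, keep fixed the formula and the deletions used at each step. Then $W_l$ is a smooth function of $W_k$ for $l>k$. Only countably many such functions occur.

**Lemma 4.2.** *For sufficiently small $\eta$, every motion and every $k$ admit $l>k$ such that the derivative of $W_k\mapsto W_l$ is surjective.*

**Proof.** The *parent* of a new entry is the entry $r$ in (7) if the firing is free, and the preceding firing moment if it is forced. The new entry exceeds its parent by $T+O(\epsilon)$ or by $\tau$, and their differentials differ by $O(\epsilon)$.

Let $l=k+N$. Each entry of $W_l$ equals its ancestor in $W_k$ plus a multiple of $T$, up to $O_N(\epsilon)$. Their differentials agree up to $O_N(\epsilon)$. If the ancestors are distinct, the derivative is close to a coordinate projection, and so is surjective.

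Suppose that two entries share an ancestor. Neither is fictitious, because a fictitious entry disappears when it becomes a parent. So both are among the last $n$ firing moments. They differ by $O_N(\epsilon)$ or by $T+O_N(\epsilon)$, and in the second case $t_{l+1}-t_l=O_N(\epsilon)$. In either case, Lemma 4.1 gives a merger with index in $(k+N-n,\,k+N']$, where $N'\ge N$ depends on $N$ but not on $\eta$.

Put $N_1=1$ and $N_{\nu+1}=N_\nu'+n$, so that these index ranges are disjoint. There are fewer than $n$ mergers, so the ancestors are distinct for one of $N_1,\dots,N_n$. Choose $\eta$ small enough for these $n$ numbers. ∎

**Lemma 4.3.** *For each system satisfying (H) with $\eta$ sufficiently small, there is a finite set $\Gamma$ such that every non-synchronizing motion has $t_k-t_{k-1}\in\Gamma$ for all large $k$.*

**Proof.** Eventually the number $p\ge2$ of groups is constant. A forced firing, or the firing of only part of a group, produces a gap $O(\epsilon)$. By Lemma 4.1, neither occurs any longer. So fixed groups fire in cyclic order.

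Let $G_k$ be the group which fires at $t_k$, and let $F_i$ be the function obtained by solving (7) for $r$. For $i\in G_k$ we have $x_i(t_{k+p})\le h_i$, with equality for some $i$. Equivalently,

$$t_k=\max_{i\in G_k}F_i(t_{k+1},\dots,t_{k+p}).\tag{9}$$

The partial derivatives of $F_i$ have sum $1$. They are bounded below by some $c>0$, depending on the system, when the arguments are within $2T$ of each other.

Take two such motions with the same cyclic arrangement of groups, numbered so that their $G_k$ agree. Let $\delta_k$ be the difference of their firing moments. By (9) and the mean value theorem, $\delta_k$ lies between two averages of $\delta_{k+1},\dots,\delta_{k+p}$ with weights at least $c$. It is therefore such an average itself.

We now use the classical contraction argument for Markov chains. Let $I_k$ be the smallest interval containing $\delta_{k+1},\dots,\delta_{k+p}$. Successively, each of $\delta_k,\dots,\delta_{k-p+1}$ lies in $c\delta_{k+1}+(1-c)I_k\subset I_k$. Hence $|I_{k-p}|\le(1-c)|I_k|$. Since $|I_k|\le4T$ for all large $k$, these lengths vanish.

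The gaps are thus determined by the cyclic arrangement, and there are finitely many arrangements. ∎

**Theorem 4.1.** *Given $n\ge2$, $\kappa>1$ and $\theta\in(0,1)$, there is $\eta>0$ such that the following holds under (H). If $x_j$ fires at $t_0$, then for almost every $(x_i(t_0+))_{i\ne j}\in[0,1-\epsilon)^{n-1}$ all oscillators eventually fire in unison.*

**Proof.** Take a non-synchronizing motion. By repeated use of Lemma 4.2, the derivative of $W_0\mapsto W_k$ is surjective for arbitrarily large $k$. For large $k$, both $t_{k-1}$ and $t_k$ are entries of $W_k$. So $W_0$ is a regular point of the function $t_k-t_{k-1}$, and by Lemma 4.3 the value there belongs to $\Gamma$.

All such $W_0$ lie in countably many hypersurfaces of $\mathbb R^n$. Their set is invariant under a common shift of time, so its section with $t_0$ fixed is null as well. The change of variables from $r_i$ to $x_i(t_0+)$ is smooth. ∎

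## 5. The counterexamples

In all examples the oscillators are identical, $x_1$ fires at $t_0$, and $\epsilon$ is arbitrarily small. Conditions (2) hold. In the last two examples no pulse lifts an oscillator to the threshold, so they do not depend on our convention for that case.

**The delay.** Let $n=2$ and $(\kappa-1)\tau=\sigma u$ with $1<\sigma<\kappa$. The derivation of the first relation in (5) remains valid. Take $x_2(t_0+)=a_1\in S_0$, so that $0<z_0\approx0$.

Whenever $0<z\lesssim(\sigma-1)u$, the pulse lifts $x_2$ to a value $\gtrsim1+u$. Then $g=\tau$ and $z'\approx(\sigma-1)u>0$. The couple fires with lag $\tau$ for ever, a behavior known from [4]. Thus no $\theta>1$ is admissible in (H).

**The right end of (1).** Let $n=3$ and $(\kappa-1)\tau=\theta u$. Take $\lambda x_2(t_0+)=yu$ with $0<y<1$, and $x_3(t_0+)=a_1$. Then $m=1$.

Volley $0$ has $q=2$, $g=\tau$ and $w=\epsilon-(1-y)u$, so $z_1\approx(\kappa+\theta+y-2)u$. Since $w<\epsilon$, the oscillators $x_1$ and $x_2$ fire together from volley $1$ on. While $z>0$, the third fires alone, so $R\gtrsim z+\epsilon$ and $z'\gtrsim z-u$.

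For $y$ near $1$, synchronization therefore takes at least $\lceil\kappa+\theta\rceil T-O(\epsilon)$. This contradicts (1) if $\kappa+\theta>2$. It also shows that our upper bound is asymptotically attained for $m=1$ whenever $\kappa+\theta$ is not an integer.

**The left end of (1).** Let $n=3$, $\kappa=5$, $\tau=\epsilon^2$, and

$$x_2(t_0+)=1-\epsilon-\tfrac12u,\qquad x_3(t_0+)=1-\epsilon-\tfrac92u .$$

By (4), $m=10$. The two values differ by $4u<\epsilon$, so $x_2$ and $x_3$ fire together. Hence $R\approx\epsilon+u/2$ and $z_1\approx-u/2$. The system synchronizes before $t_0+T$, whereas (1) begins at $t_0+\frac94T+O(\epsilon)$.

**The dependence on $m$.** Subtracting consecutive equations (3) gives

$$a_{k+2}-a_{k+1}=-\Big(1-\frac{\hat\epsilon}{\kappa-a_{k+1}}\Big)(a_{k+1}-a_k).$$

So $|a_k-v^*|\le(1-\epsilon/\kappa)^k$, and states whose coordinates stay away from $v^*$ have $m=O(1/\epsilon)$.

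Let $n=3$, $\tau=\epsilon^2$ and $t_0=0$. While the oscillators fire in turn and well apart, (7) says that $E_k=e^{t_k}$ satisfies

$$\kappa E_k=\hat\epsilon(E_{k+1}+E_{k+2})+(\kappa-1)E_{k+3}.$$

There is a solution $E_k=\rho^k$ with $\ln\rho=T/3+O(\epsilon)$, and this motion never synchronizes. Its initial state is within $O(\epsilon)$ of

$$X=\big(0,\ \kappa(1-\lambda^{1/3}),\ \kappa(1-\lambda^{2/3})\big),$$

so its $m$ is finite. Hence $\eta$ must depend on $m$ in Theorem 3.1, and Theorem 4.1 needs an exceptional set.

Nor does (1) hold if the state is fixed first and $\epsilon$ is then decreased. Start from $X$ itself. The numbers $E_k\rho^{-k}-1$ are initially $O(\epsilon)$, and by the recurrence their maximal modulus grows by at most a factor $1+O(\epsilon)$ per step. Synchronization thus takes a time of order at least $\epsilon^{-1}\ln(1/\epsilon)$, while $m=O(1/\epsilon)$.

## 6. Conclusion

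Under (H), each cycle of a nearly synchronous population either reduces its spread by at least about $\epsilon/\kappa$ or ends in a common firing. This estimate proves the corrected form of the theorem of [1]. It also identifies the critical delay, $\gamma\tau=\epsilon/(\kappa(\kappa-1))$ to first order in $\epsilon$.

Theorem 4.1 confirms Peskin's expectation for non-identical oscillators in this particular model, for almost all states. Both theorems concern non-additive pulses and require the coupling to be small in terms of $n$.
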